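# The Price of Not Knowing the Dynamics in Reinforcement Learning with Additive Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite episodic Markov decision process with transitions $S_{h+1}=f(S_h,A_h)+W_h$. Alharbi, Roozbehani and Dahleh showed that a learner who knows the drift $f$ can avoid any polynomial dependence of its regret on the numbers $S$ and $A$ of states and actions. We ask how much this knowledge is worth. Suppose the disturbances take values in $\{0,\dots,W\}$ and have an arbitrary unknown law at each of the $H$ steps. We give an algorithm that knows nothing about $f$, needs no smoothness, and has expected regret $\tilde{\mathcal O}(\sqrt{H^2T}+HSAW+H^6W)$ after $T$ steps. Thus the leading term is free of $S$ and $A$ because the disturbances are additive, whether or not $f$ is known. The first term is necessary even when $f$ is known. The second is necessary even when the disturbance laws are known and every value of $f$ is known to within $\pm1$. For $SA\ge H^5$, this determines the price of not knowing $f$ to be $\tilde\Theta(HSAW)$.

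| Knowledge of $f$ | Algorithm | Regret, up to logarithms |
|---|---|---|
| Exact | UCB-f (Alharbi et al. 2024) | $\sqrt{H^6T}$ |
| Error $\zeta/2$ | UCB-f | $\sqrt{H^6T}+L\zeta HT$ |
| Error $\sqrt{d/k}$ in episode $k$ | UCB-f | $\sqrt{H^6T}+L\sqrt{HdT}$ |
| None | MVP (Zhang et al. 2024) | $\sqrt{H^2SAT}$ |
| None | UCB-Shift (**this work**) | $\sqrt{H^2T}+HW(SA+H^5)$ |
| None | Polynomial-time variant (**this work**) | $\sqrt{H^2T}+HW^{3/2}(SA+H^5)$ |
| Error $1$ | Lower bound for $T\ge HSAW^2$ (**this work**) | $\sqrt{H^2T}+HSAW$ |

*Table 1: Regret under additive disturbances. $L$ is the Lipschitz constant of the optimal value functions.*

## 1 Introduction

**Motivations.** When the drift of a system is known, each transition reveals its disturbance, and this sample can be reused at every state-action pair. Alharbi et al. (2024) turned this observation into a Q-learning algorithm whose regret depends only logarithmically on $S$ and $A$. An inexact drift adds a term linear in $T$ to their bound. They also allow the drift to be estimated online, and note that for an unstructured drift the worst-case dependence on $S$ and $A$ can then return. This suggests that knowledge of the drift is what removes the factor $\sqrt{SA}$. We test that suggestion:

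> *How much regret does a learner save by knowing the drift, compared with knowing only that the disturbances are additive?*

**Systems of Interest.** We keep the model of Alharbi et al.:
$$S_{h+1}=f(S_h,A_h)+W_h. \tag{1}$$
States are integers and rewards are known. The drift is the same at all steps, while the law of $W_h$ may change arbitrarily with $h$. An example is an inventory with seasonal demand and an unknown, deterministic response to orders. Neither $f$ nor the laws are given, so the learner never observes a disturbance directly.

**Contributions.**

- With no knowledge of $f$, regret $\tilde{\mathcal O}(\sqrt{H^2T}+HSAW+H^6W)$ is attainable. A polynomial-time variant loses a factor $\sqrt W$ in the additive terms only.
- The terms $\sqrt{H^2T}$ and $HSAW$ are both necessary. This settles the minimax regret, up to logarithms, when $SA\ge H^5$ and $T\ge HSAW^2$.
- In that range, a model of $f$ that is accurate to $\pm1$ is no more useful in the worst case than having no model.

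Since $f$ is integer-valued, averaging and rounding eventually identify the differences of its values. The difficulty is the regret incurred before then. Rounding needs about $W^2$ samples per pair, yet the price is linear in $W$. These samples may be spread over $H$ steps with different unknown laws, yet the price is linear in $H$.

## 2 Related Literature

**RL without Structure.** For step-dependent transitions the minimax regret is of order $\sqrt{H^2SAT}$ (Azar et al. 2017; Domingues et al. 2021). Zhang et al. (2024) removed the burn-in terms, and Zamir et al. (2026) removed the logarithms for large $T$. To our knowledge, these are the best earlier bounds for (1) with an arbitrary unknown drift.

**RL with Exogenous Inputs.** Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) obtain regret that is essentially independent of the size of the controlled part of the system. All three assume that the controlled dynamics are known. Kakade et al. (2020) learn a drift that is linear in known features, under Gaussian noise.

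**RL with Shared Transition Laws.** Relocatable action models (Leffler et al. 2007) share outcome laws among states through a known map. Closest to our setting, Asadi et al. (2019) study transition laws that agree up to permutations of the states. Their improved regret bound needs the permutations to be known. Here the permutations are translations, and they are unknown.

**Tools.** Our tests are a variant of the robust Hellinger tests of Le Cam and Birgé, in the form used by Baraud et al. (2017). Lemma 3 plays the role of the elliptical potential lemma (Abbasi-Yadkori et al. 2011). Its proof averages over a Gibbs measure, as Jambulapati et al. (2023) do for sums of norms. We protect held-out data by a description-length argument (Dwork et al. 2015). The variance calculations follow Azar et al. (2017).

## 3 Preliminaries

Let $\mathcal S=[S]$, $\mathcal A=[A]$ and $N=SA$. We write $z=(s,a)$ and call $(z,h)$ a *cell*. The rewards $r_h(z)\in[0,1]$ and an integer $1\le W\le S$ are known. The drift $f:\mathcal S\times\mathcal A\to\mathcal S$ is unknown.

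Initial states are i.i.d. The disturbance $W_h$ has an unknown law $\nu_h$ on $\{0,\dots,W\}$ with mean $m_h$, and $f(z)+W_h\in\mathcal S$ almost surely. All initial states and disturbances are independent. Writing $P\oplus u$ for the translate of a law $P$ by an integer $u$, the transition law is $\mathbb P_h(z)=\nu_h\oplus f(z)$.

The value functions $V_h^\pi$ and $V_h^\star$ are defined as usual and vanish at $h=H+1$. Over $K$ episodes, with $T=HK$, the quantity $\mathrm{Regret}(K)$ is the sum of $(V_1^\star-V_1^{\pi})(s_1)$ over the policies played and their initial states.

Let $\iota=\lceil c_0\log(2SAHK)\rceil$ for a large absolute constant $c_0$. The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide constants and powers of $\iota$.

We use the Hellinger distance $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Its square is at most $\|P-Q\|_1\le 2$ and at most $\mathrm{KL}(P\|Q)$. Let $PV$ and $\sigma_P(V)$ be the mean and standard deviation of $V$ under $P$. If the range of $V$ has length at most $B$ and $d=d(P,Q)$, then
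$$|QV-PV|\le 2d\,\sigma_P(V)+Bd^2,\qquad \sigma_Q(V)\le\sigma_P(V)+Bd. \tag{2}$$
For the first inequality, sum $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ against $V-PV$. The second is the triangle inequality for $\|\sqrt Q\,(V-PV)\|_2$.

## 4 Main Results

### 4.1 Algorithm

The algorithm learns $f$ in two ways. Sample means eventually give exact differences $f(z)-f(z')$, after which disturbances can be reused as if $f$ were known. Until then, hypothesis tests among the translates of an estimated disturbance law keep the regret small. Set
$$\Lambda=3200H^2W^2\iota,\qquad \lambda=200W^2\iota,$$
and let $\kappa_0$ be the least power of two that is at least $400NW\iota$.

**Rounds.** Round $k$ plays one policy $\pi^k$ three times: a *main* episode and two *probes*. Unless we say otherwise, a *visit* is a visit to a cell in a main episode. Its *outcome* is the next state.

**Links.** The probes serve only to compare the means $m_h$. For steps $g\ne h$ and all $z,j$, match the $j$-th first-probe visit to $(z,g)$ with the $j$-th second-probe visit to $(z,h)$. Step $h$ becomes *linked* to $g$ at the start of the first round with at least $\Lambda$ such matches.

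At that moment we fix an estimate $\Delta(g,h)$ of $m_h-m_g$. It is the average difference of matched outcomes (second minus first), rounded to the nearest multiple of $1/40$. Each step is linked to itself from the start, with $\Delta=0$.

**Threads.** The *thread* $(z,g)$ collects the visits to cells $(z,h)$ made while $h$ is linked to $g$. It is *full* once it has $\lambda$ visits. We then let $\bar y(z,g)$ be the average, over its first $\lambda$ visits, of the outcome minus $\Delta(g,h)$.

A cell $(z,h)$ is *resolved* in a round if, at the start of the round, $h$ is linked to some $g$ for which $(z,g)$ is full. For the first such $g$, the *location* $x(z,h)=\bar y(z,g)+\Delta(g,h)$ estimates $f(z)+m_h$.

**Tournaments.** A *tournament* has a finite hypothesis set $\mathcal U$ and a tolerance $\epsilon$. Before observation $y_i$, each $u\in\mathcal U$ predicts a law $p_i^u$. Define
$$\ell(p,q;y)=\frac{\sqrt{p(y)}+2\sqrt{q(y)}}{2\sqrt{p(y)}+\sqrt{q(y)}},\qquad\text{with } 0/0=1 .$$
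A hypothesis $u$ is currently a *survivor* if, for every $v\in\mathcal U$,
$$\sum_i\Big[\log \ell(p_i^u,p_i^v;y_i)+\tfrac16d^2(p_i^u,p_i^v)-\epsilon\Big]\le \iota+2\log|\mathcal U|. \tag{3}$$
If there is no survivor, the algorithm uses a fixed default hypothesis.

**Templates.** For $\kappa=\kappa_0,2\kappa_0,4\kappa_0,\dots$, *block* $\kappa$ consists of rounds $\kappa+1,\dots,2\kappa$. At its start we use the first $\kappa$ rounds to estimate each $\nu_h$ up to translation, in two ways.

- *Coarse template $C_h$.* Run a tournament with tolerance $1/K$ on the visits at step $h$. A hypothesis is a drift $f'$ together with a law $\nu'$ on $\{0,\dots,W\}$ whose probabilities are multiples of $1/(K(W+1))$. It predicts $\nu'\oplus f'(z)$ at $z$. Let $C_h$ be the law $\nu'$ of a survivor, and put $D=N$. In the *polynomial-time variant*, $C_h$ is instead the empirical outcome law of the most visited cell at step $h$, and $D=NW$.
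- *Fine template $F_h$.* Step $h$ is *good* in the block if at least $\kappa/2$ of its first $\kappa$ visits were to cells that were resolved at the time. Otherwise it is *bad*. For a good step take the first $\kappa/2$ such visits, with outcomes $y_i$ and locations $x_i$. Let $F_h$ be the empirical law of $y_i-\mathrm{round}(x_i-x_1)$.

Links put fine templates into a common frame. Given $g$, let $h_0$ be the good step that was linked to $g$ earliest, with ties broken by index. For good $h$ linked to $g$, let $F_h^g$ be the translate of $F_h$ whose mean is nearest to $\mathrm{mean}(F_{h_0})-\Delta(g,h_0)+\Delta(g,h)$.

**Centers and radii.** Each block starts fresh *offset tournaments*, with $\mathcal U=\{-2S,\dots,2S\}$.

- The tournament of a cell $(z,h)$ covers that cell. It predicts $C_h\oplus u$, with tolerance $\epsilon_{\rm c}=40D\iota/\kappa$.
- The tournament of a thread $(z,g)$ covers the cells $(z,h)$ with $h$ good and currently linked to $g$. It predicts $F_h^g\oplus u$, with tolerance $\epsilon_{\rm f}=4W\iota/\kappa$.

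Each tournament observes the outcomes of visits to the cells it covers. Consider a covered cell at which it predicts $P\oplus u$. At the start of a round, the tournament offers this cell the prediction of any survivor as a *center*, together with the *radius*
$$\sqrt\epsilon+\max_{u,v\text{ survivors}}d(P\oplus u,P\oplus v).$$

A resolved cell at a good step is *settled*. Its center $\hat P$ is the translate of $F_h$ with mean nearest to $x(z,h)$, and its radius is $\rho=0$. Every other cell takes the offer $(\hat P,\rho)$ of smallest radius.

> **Algorithm 1 (UCB-Shift).** Play a fixed policy in the first $\kappa_0$ rounds, updating links and threads. In each later round $k$:
>
> 1. If a block starts, build the templates and restart the offset tournaments.
> 2. Compute the center $\hat P$ and radius $\rho$ of every cell.
> 3. Set $V^k_{H+1}=0$, and extend all value functions by zero outside $\mathcal S$. For $h=H,\dots,1$, set
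> $$Q_h^k(z)=r_h(z)+\min\{H-h,\ \hat PV^k_{h+1}+2\rho\,\sigma_{\hat P}(V^k_{h+1})+H\rho^2\}$$
> and $V_h^k(s)=\max_aQ_h^k(s,a)$.
> 4. Play the greedy policy $\pi^k$ three times. Update links, threads and tournaments.

### 4.2 Sample Complexity

**Theorem 1.** *For every system (1) and every $K$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\lesssim \sqrt{H^2T}+HW\sqrt{D(SA+H^5)}.$$
*In particular, its regret is $\tilde{\mathcal O}(\sqrt{H^2T}+HSAW+H^6W)$. The polynomial-time variant has regret $\tilde{\mathcal O}(\sqrt{H^2T}+HW^{3/2}(SA+H^5))$.*

The theorem needs no Lipschitz condition, reachability assumption or gap between actions. It is always valid to take $W=S$, so a leading term $\sqrt{H^2T}$ does not require a good bound on the disturbances either.

**Theorem 2.** *Let $H,A\ge2$ and $2\le W\le S/5$. There is an absolute constant $c>0$ such that every algorithm has worst-case expected regret at least*

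1. *$cH\min\{\sqrt{SAK},\,SAW\}$ if $K\ge SA$, even if it is given all the laws $\nu_h$ and a function $\hat f$ with $\|\hat f-f\|_\infty\le1$;*
2. *$c\sqrt{H^2T}$ if $K\ge H$, even if it is given $f$.*

**Corollary 3.** *Suppose in addition that $SA\ge H^5$ and $K\ge SAW^2$. The minimax expected regret is $\tilde\Theta(\sqrt{H^2T})$ if $f$ is known. It is*
$$\tilde\Theta\big(\sqrt{H^2T}+HSAW\big)$$
*if $f$ is unknown, and also if $f$ is known to within $\pm1$.*

The rate for known $f$ is the familiar generative-model rate and serves as the baseline. The price $HSAW$ dominates it until $K$ is of order $(SAW)^2/H$.

## 5 Proofs Sketch

This section gives the accounting for $D=N$, ignoring logarithms and the cost of forming links. The appendix has the complete proofs.

### 5.1 Counting Unresolved Visits

Samples from different steps can be averaged only after the differences $m_h-m_g$ are known. Estimating these from main episodes could be biased, because an outcome at $(z,g)$ affects whether the learner later visits $(z,h)$. Probes influence the policies only through the links, and the links have a short description. A union bound over all descriptions therefore controls this dependence.

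Once links exist, each pair $z$ needs about $W^2$ visits in total. Hence only $U\approx NW^2$ visits are unresolved.

### 5.2 Pooling Tests across Steps

Different steps can be sensitive to different errors in $f(z)$. One law may reveal the parity of the error, and another only its rough size. Even so, a single tournament pays only once for all the steps it covers.

**Lemma 1.** *Suppose an offset tournament with tolerance $\epsilon$ receives at most $n$ observations in an initial sequence of rounds. Let $\rho_i$ be the radius it offered to the cell of observation $i$ at the start of that round. Then, summing over these rounds,*
$$\sum_{k}\min\Big\{1,\sum_{i\text{ in round }k}\rho_i^2\Big\}\lesssim 1+n\epsilon .$$

### 5.3 Regret

By Cauchy–Schwarz, a set of visits costs about $\sqrt{XY}$, where $X$ is its total squared radius and $Y$ is its total variance.

For unresolved visits at good steps, Lemma 1 gives $X\approx N$ apart from template error, while $Y\le H^2U$. Bad steps cannot be pooled, and each adds $N$ to $X$. However, a bad step in block $\kappa$ has already used up $\kappa/2$ unresolved visits, so there are only about $U/\kappa$ bad steps. The whole block has $Y\approx H^2\kappa$.

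In both cases $\sqrt{XY}\approx H\sqrt{UN}=HNW$. Settled cells cost what they would cost if $f$ were known.

## 6 Discussion

**Early Episodes.** For $SA\le K<SAW^2$ we do not determine the minimax regret. It lies between $cH\sqrt{SAK}$ and the general bound $\tilde{\mathcal O}(\sqrt{H^3SAK})$, so a factor of at most $\sqrt H$ remains open.

**The Term $H^6W$.** This term pays for the links. We have no matching lower bound for it.

**Computation.** Only the coarse template takes exponential time. We do not know whether the price $HSAW$ is attainable in polynomial time. Unlike UCB-f, our algorithm is model-based, and our guarantees are in expectation.

**Approximate Models.** The instances in Theorem 2(1) have Lipschitz constant of order $H$. An approximate model can still help when the value functions are smooth.

## 7 Conclusion

Additive disturbances alone remove the numbers of states and actions from the leading term of the regret. For large state-action spaces, exact knowledge of the drift saves a one-time cost of $\tilde\Theta(HSAW)$. This cost arises because each of the $SA$ pairs can hide a unit shift that takes $W^2$ samples to detect and is worth $H/W$ per episode.

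## Appendix A. Properties of Tournaments

**Lemma 2.** *In any tournament:*

1. *After $n$ observations, any two survivors satisfy $\sum_i d^2(p_i^u,p_i^v)\le6(n\epsilon+\iota+2\log|\mathcal U|)$.*
2. *Let $p_i$ be the true conditional law of $y_i$. With probability at least $1-e^{-\iota}$, at all times, every $u$ with $d^2(p_i,p_i^u)\le\epsilon$ for all observations so far is a survivor.*

*Proof.* For (1), add (3) for $(u,v)$ and for $(v,u)$. The logarithms cancel.

For (2), take laws $p,q,r$ and put
$$\delta=\sqrt q-\sqrt p,\qquad a=\sqrt p+\delta/3,\qquad \xi=\sqrt r-a.$$
The function $\ell=\ell(p,q;\cdot)$ satisfies $a(\ell-1)=\delta/3$ and $\ell-1\le1$. Hence, pointwise,
$$r(\ell-1)=(a+\xi)^2(\ell-1)\le \tfrac13a\delta+\tfrac23\xi\delta+\xi^2=\tfrac13\sqrt p\,\delta+(\sqrt r-\sqrt p)^2 .$$
Since $\sum\sqrt p\,\delta=-d^2(p,q)/2$, we get $\mathbb E_r\ell\le1+d^2(r,p)-d^2(p,q)/6$. Therefore
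$$\prod_i\ell(p_i^u,p_i^v;y_i)\exp\Big(\tfrac16d^2(p_i^u,p_i^v)-d^2(p_i,p_i^u)\Big)$$
is a nonnegative supermartingale. Apply Ville's inequality and a union bound over $(u,v)$. ∎

**Lemma 3.** *Let $P_1,P_2,\dots$ be laws on $\mathbb Z$ whose supports have diameter at most $S$, and let $q_i(t)=d^2(P_i,P_i\oplus t)$. Suppose that $\beta\ge2$ and that integers $|t_i|\le4S$ satisfy $\sum_{j<i}q_j(t_i)\le\beta$ for all $i$. Then $\sum_iq_i(t_i)\le12\beta\log(6S)$.*

*Proof.* Reduce the laws modulo $6S$, which changes no $q_j(t_i)$. By Parseval's identity, each $q_j$ is a nonnegative combination of functions $1-\cos\omega t$ on $\mathbb Z_{6S}$. Since $(1-\cos\omega x)(1-\cos\omega t)\ge0$,
$$q_j(x+t)+q_j(x-t)\le2q_j(x)+2q_j(t).$$
Let $\psi_i(x)=\exp(-\sum_{j<i}q_j(x)/\beta)$ and $\Psi_i=\sum_{x\in\mathbb Z_{6S}}\psi_i(x)$. The last inequality and AM–GM give
$$\psi_i(x+t_i)+\psi_i(x-t_i)\ge2\psi_i(x)\psi_i(t_i)\ge2\psi_i(x)/e. \tag{4}$$
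The triangle inequality gives $q_i(t_i)\le2q_i(x)+2\min_\pm q_i(x\pm t_i)$. Multiply by $\psi_i(x)$, apply (4) to the second term, and sum over $x$:
$$\Psi_i\,q_i(t_i)\le(2+2e)\sum_x\psi_i(x)q_i(x).$$
Because $q_i/\beta\le1$,
$$\Psi_i-\Psi_{i+1}\ge\frac{1-1/e}{\beta}\sum_x\psi_i(x)q_i(x)\ge\frac{\Psi_i\,q_i(t_i)}{12\beta}.$$
Thus $q_i(t_i)\le 12\beta\log(\Psi_i/\Psi_{i+1})$. Finally, $\Psi_1=6S$ and $\Psi_i\ge\psi_i(0)=1$. ∎

*Proof of Lemma 1.* Write $\rho_i=\sqrt\epsilon+\sqrt{q_i(t_i)}$, where $t_i$ maximizes $q_i$ over differences of survivors at the start of the round. Take $t_i=0$ if there are no survivors. By Lemma 2(1), the observations $j$ of earlier rounds satisfy
$$\sum_jq_j(t_i)\le\beta_0:=6(n\epsilon+2\iota).$$
In each round, keep the observations up to and including the first one at which the round's running sum of $q_i(t_i)$ reaches 1. Keep all of them if it never does.

For $j$ in the same round as $i$ we have $q_j(t_i)\le q_j(t_j)$. So the kept observations satisfy the hypothesis of Lemma 3 with $\beta=\beta_0+1$. The sum in Lemma 1 is therefore at most $2n\epsilon+24\beta\log(6S)$. ∎

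## Appendix B. Sample Complexity Proofs

The three episodes of a round have the same expected regret. It therefore suffices to bound the regret of the main episodes over $K$ rounds.

### B.1 Accuracy of the Estimates

**Lemma 4.** *With probability at least $1-1/(2T)$, the following hold in every round of every block $\kappa$, where $P=\mathbb P_h(z)$. At an unsettled cell, $d(\hat P,P)\le\rho$. At a settled cell, $\hat P$ is supported on $\mathcal S$, $d^2(\hat P,P)\le\epsilon_{\rm f}$, and*
$$|(\hat P-P)V^\star_{h+1}|\lesssim\frac{\min\{\sigma_P(V^\star_{h+1}),\ \sigma_{\hat P}(V^\star_{h+1})\}}{\sqrt\kappa}+\frac H\kappa. \tag{5}$$

*Proof.* We exclude polynomially many events, each of probability $\mathcal O(e^{-\iota/2})$.

*Links.* Call the list of link times and values the *record*. There are at most $((K+1)(80W+1))^{H^2}\le e^{H^2\iota/2}$ records. Draw all initial states and disturbances in advance. For a fixed record, consider the run in which the algorithm takes its links from that record. Its policies depend only on the randomness of the main episodes, on which we condition.

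Fix $g\neq h$ and a round $k$. Condition also on the pairs visited at step $g$ by the first probes and at step $h$ by the second probes. This fixes the matching, while the disturbances at those steps remain independent with laws $\nu_g$ and $\nu_h$. The matched differences are thus independent, lie in $[-W,W]$, and have mean $m_h-m_g$. If there are at least $\Lambda$ of them, Hoeffding's inequality bounds the probability that their average errs by more than $1/40$ by $2e^{-H^2\iota}$.

Take a union bound over records. The real run coincides with the run that is given its own record. After rounding, every link therefore satisfies
$$|\Delta(g,h)-(m_h-m_g)|\le1/20 .$$

*Locations.* Whether a visit joins a thread is decided before its disturbance is drawn. By the Azuma–Hoeffding inequality, except with probability $2e^{-\iota}$, the first $\lambda$ centered disturbances of a thread have average at most $1/20$ in absolute value. Adding two link errors gives
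$$|x(z,h)-f(z)-m_h|\le3/20 .$$

*Fine templates.* For the same reason, the disturbances of the resolved visits at step $h$ form an initial segment of an i.i.d. sequence with law $\nu_h$. So do those of the visits to any fixed cell. The empirical law $\hat\nu$ of $n\le K$ such draws satisfies
$$\Pr[\mathrm{KL}(\hat\nu\|\nu_h)>t]\le(n+1)^{W+1}e^{-nt}$$
(Cover and Thomas 2006, Theorem 11.2.1). We may therefore assume, for all these sequences and all $n$, that
$$d^2(\hat\nu,\nu_h)\le2W\iota/n. \tag{6}$$

At a good step, let $\hat\nu_h$ be the empirical law of the $\kappa/2$ disturbances behind $F_h$. By (6), $d^2(\hat\nu_h,\nu_h)\le\epsilon_{\rm f}$. Since $\kappa/2\ge\lambda$, Hoeffding's inequality lets us assume that the mean of $\hat\nu_h$ is within $1/20$ of $m_h$. All three roundings in the algorithm are now exact:

- The difference $x_i-x_1$ is within $3/10$ of $f(z_i)-f(z_1)$. So $F_h=\hat\nu_h\oplus f(z_1)$.
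- If $F_{h_0}=\hat\nu_{h_0}\oplus c$, then the mean of $\hat\nu_h\oplus c$ is within $1/5$ of the target that defines $F_h^g$. So $F_h^g=\hat\nu_h\oplus c$, with the same $c\in[S]$ for all $h$.
- At a settled cell, the mean of $\hat\nu_h\oplus f(z)$ is within $1/5$ of $x(z,h)$. So $\hat P=\hat\nu_h\oplus f(z)$.

The claims for settled cells follow. Inequality (5) combines Bernstein's inequality with its empirical version (Maurer and Pontil 2009), applied to the fixed function $w\mapsto V^\star_{h+1}(f(z)+w)$.

*Coarse templates.* We claim that $d^2(C_h\oplus u_h,\nu_h)\le\epsilon_{\rm c}$ for some integer $|u_h|\le S$. In the polynomial-time variant this is (6) with $n\ge\kappa/N$.

In the main version, choose a law $\nu^\circ$ on the grid with $\|\nu^\circ-\nu_h\|_1\le1/K$. By Lemma 2(2), $(f,\nu^\circ)$ survives. Since $\log|\mathcal U|\le N\iota/2$, Lemma 2(1) shows that the chosen survivor $(f',C_h)$ satisfies
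$$\sum_{i\le\kappa}d^2\big(C_h\oplus f'(z_i),\ \nu^\circ\oplus f(z_i)\big)\le18N\iota.$$
Take the smallest term and set $u_h=f'(z_i)-f(z_i)$. Then $d^2(C_h\oplus u_h,\nu_h)\le36N\iota/\kappa+2/K\le\epsilon_{\rm c}$.

*Offsets.* The hypothesis $u_h+f(z)$ is within tolerance of the truth in the tournament of cell $(z,h)$. The hypothesis $f(z)-c$ is within tolerance at every cell covered by thread $(z,g)$. Both always survive, by Lemma 2(2). The triangle inequality now gives $d(\hat P,P)\le\rho$ for every offer. ∎

### B.2 Counting Unresolved Visits

The following notions are used only in the analysis. Let $n'_k(z,h)$ and $n''_k(z,h)$ count first-probe and second-probe visits before round $k$.

Once a first probe has visited $z$, we give $z$ a *home*: a step $g$ that maximizes $n'_k(z,g)$. The home is chosen again whenever $\lfloor\log_2\max_hn'_k(z,h)\rfloor$ increases. Each $z$ thus has at most $\iota$ homes, and its current home $g$ satisfies
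$$n'_k(z,g)\ge1,\qquad n'_k(z,h)\le2n'_k(z,g)\quad\text{for all }h. \tag{7}$$

- A *home thread* is a thread $(z,g)$ such that $g$ is the home of $z$ at some time. There are at most $N\iota$ home threads.
- A visit to $(z,h)$ is a *stray* if $z$ has a home and $h$ is not linked to it.
- A round is *special* if a home thread becomes full in it, or if its main episode visits a pair with no home.

**Lemma 5.** *Put $M=21H^2\Lambda\iota$ and $U=M+N\lambda\iota$. With probability at least $1-1/(2T)$:*

1. *there are at most $M$ strays and at most $6N\iota$ special rounds;*
2. *at most $U$ visits outside special rounds are to unresolved cells;*
3. *block $\kappa$ has at most $4U/\kappa$ bad steps.*

*Proof.* Suppose a set of cells is chosen before each round. Fix two of the three episode types, and let $I_k$ and $I_k'$ indicate that they meet the set in round $k$. These indicators are conditionally i.i.d., so $\prod_k(3/2)^{I_k}2^{-I'_k}$ is a supermartingale. With probability at least $1-e^{-\iota}$, at all times,
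$$\sum I_k\le2\sum I'_k+3\iota. \tag{8}$$
We use (8) for polynomially many choices of sets.

(1) At most $N$ first probes visit a pair with no home. By (8), at most $2N+3\iota$ main episodes do. Each home thread becomes full at most once, so there are at most $6N\iota$ special rounds.

Next fix $g\neq h$, and consider the second-probe strays at step $h$ whose pair has home $g$. Let $k$ be the round of the last one. Let $a_z$ count the earlier ones at $z$. If the last of these occurs in round $j<k$, then (8) and (7) give
$$a_z\le n''_j(z,h)+1\le2n'_j(z,h)+3\iota+1\le8\iota\,n'_k(z,g).$$
Also $a_z\le n''_k(z,h)$. Since $h$ is not linked to $g$ in round $k$,
$$\sum_za_z\le8\iota\sum_z\min\{n'_k(z,g),\,n''_k(z,h)\}<8\iota\Lambda.$$
By (8), the main episodes contain at most $21\iota\Lambda$ strays of this kind. Now sum over $(g,h)$.

(2) Outside special rounds, an unresolved visit that is not a stray joins a home thread that is still not full when the round ends. Each thread receives fewer than $\lambda$ such visits.

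(3) A bad step has more than $\kappa/2$ unresolved visits. At most $6N\iota\le\kappa/4$ of them lie in special rounds. Apply (2). ∎

Let $\mathcal E$ be the event on which the conclusions of Lemmas 4 and 5 hold. Then $\Pr(\mathcal E^c)\le1/T$.

### B.3 Optimism

We first record a variance bound. Run a fixed policy under any kernel $P$. For functions $\Phi_h:\mathcal S\to[-H,H]$, let $c_h=\Phi_h(s_h)-P_h(z_h)\Phi_{h+1}$. For every stopping time $\tau\le H+1$,
$$\mathbb E\sum_{h<\tau}\sigma^2_{P_h(z_h)}(\Phi_{h+1})\le\mathbb E\,\Phi_\tau(s_\tau)^2+2H\,\mathbb E\sum_{h<\tau}|c_h|. \tag{9}$$
Indeed, each variance is at most $P_h(z_h)\Phi_{h+1}^2-\Phi_h(s_h)^2+2H|c_h|$, and the first two terms telescope in expectation.

**Lemma 6.** *On $\mathcal E$, every round $k$ of block $\kappa$ and every state $s$ satisfy*
$$(V_1^\star-V_1^k)(s)\lesssim\sqrt{H^3/\kappa}+H^2/\kappa.$$

*Proof.* Let $\tilde P$ be the kernel equal to $\hat P$ at settled cells and to $\mathbb P$ elsewhere. By Lemma 4 and (2), $Q_h^k\ge r_h+\tilde P_hV^k_{h+1}$. Hence $V^k$ dominates the value of an optimal policy $\pi^\star$ under $\tilde P$. It follows that
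$$(V_1^\star-V_1^k)(s)\le\Xi:=\tilde{\mathbb E}\sum_h\big|(\tilde P_h-\mathbb P_h)(z_h)V^\star_{h+1}\big|,$$
where $\tilde{\mathbb E}$ follows $\pi^\star$ from $s$ under $\tilde P$.

Apply (9) to this chain with $\Phi=V^\star$. The expected total variance is at most $2H(H+\Xi)$. By (5) and Cauchy–Schwarz,
$$\Xi\lesssim\sqrt{H^2(H+\Xi)/\kappa}+H^2/\kappa.$$
Solving for $\Xi$ proves the lemma. ∎

### B.4 Proof of Theorem 1

Let $J=W\sqrt{D(N+H^5)}$. Since $M\lesssim H^4W^2$ and $U\lesssim(N+H^4)W^2$,
$$NW,\quad HW,\quad\sqrt{UD},\quad\sqrt{HMD}\ \lesssim\ J. \tag{10}$$
The first $\kappa_0$ rounds cost at most $H\kappa_0\lesssim HJ$. Fix a block $\kappa$, and let $\mathcal R$ be the expected regret of its main episodes.

**Step 1: Bellman errors.** In round $k$, define
$$b_h=V_h^k(s_h)-r_h(z_h)-\mathbb P_h(z_h)V^k_{h+1},\qquad \sigma_h=\sigma_{\mathbb P_h(z_h)}(V^k_{h+1}).$$
Let $\tau$ be the first step with $\sum_{j<\tau}|b_j|\ge H$, or $H+1$ if there is none. Put $G_k=\min\{H,\sum_{h<\tau}|b_h|\}$. Since $|b_h|\le H$, we have $\sum_{h<\tau}|b_h|\le2G_k$. Also $G_k=H$ whenever $\tau\le H$. Summing over the rounds of the block, define
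$$\mathcal G=\mathbb E\sum_kG_k,\qquad Y=\sum_k\sum_{h<\tau}\sigma_h^2,\qquad Z=\sum_k\sum_{h<\tau}\sigma^2_{\mathbb P_h(z_h)}(V^k_{h+1}-V^\star_{h+1}).$$
We apply (9) three times in each round, conditionally on the earlier rounds.

- For $\Phi=V^k$, we have $c_h=r_h+b_h$. The expected total variance is at most $7H^2$.
- For $\Phi=V^k-V^{\pi^k}$, we have $c_h=b_h$ and $|\Phi_\tau(s_\tau)|\le G_k$. The expected total variance is at most $5H\,\mathbb EG_k$. Telescoping also gives $\mathbb E\,\Phi_1(s_1)\le3\,\mathbb EG_k$.
- For $\Phi=V^\star-V^{\pi^k}$, use the stopping time $H+1$. The $c_h$ are nonnegative, and their expected sum is the expected regret of the episode.

Together with Lemma 6, these give
$$\mathbb EY\le7H^2\kappa,\qquad\mathbb EZ\le10H\mathcal G+4H\mathcal R,\qquad\mathcal R\lesssim\mathcal G+\sqrt{H^3\kappa}+H^2. \tag{11}$$

**Step 2: Unsettled visits.** Work on $\mathcal E$. Special rounds contribute at most $6HN\iota$ to $\sum_kG_k$. At an unsettled cell, (2) gives $0\le b_h\le4\rho\sigma_h+4H\rho^2$.

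We split the unsettled visits with $h<\tau$ in the non-special rounds into three classes. For a class, let $Y'$ be its total of $\sigma_h^2$, and let
$$X=\sum_k\min\Big\{1,\sum_{\text{visits of the class in round }k}\rho^2\Big\}.$$
If the inner sum exceeds 1, the class contributes at most $H$ to $G_k$. In the other rounds we apply Cauchy–Schwarz. So the class contributes at most $4\sqrt{XY'}+4HX$ to $\sum_kG_k$.

By Lemma 1, the cell tournaments of any one step contribute $\lesssim N+\kappa\epsilon_{\rm c}\lesssim D$ to $X$.

1. *Visits at bad steps.* By Lemma 5(3), $X\lesssim UD/\kappa$. Also $X\le\kappa$, so $X\lesssim\sqrt{UD}$. Moreover, $XY'\lesssim UD\,Y/\kappa$.
2. *Strays at good steps.* Here $X\lesssim HD$, $X\le M$ and $Y'\le H^2M$. So $X\lesssim\sqrt{HMD}$ and $XY'\lesssim H^3MD$.
3. *All others.* Each is an unresolved visit at a good step. It is covered by the tournament of a home thread that has fewer than $\lambda$ visits when the round ends. Applying Lemma 1 to each home thread gives
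$$X\lesssim N(1+\lambda\epsilon_{\rm f})\lesssim N+NW^3/\kappa.$$
Since $\kappa\ge NW$ and $W\le N$, we get $X\lesssim NW$. Since $Y'\le\min\{H^2U,Y\}$, we get $XY'\lesssim H^2UN+N^2W^2Y/\kappa$.

By (10), every class has $X\lesssim J$ and $XY'\lesssim J^2(H^2+Y/\kappa)$. The total contribution of Step 2 is therefore $\lesssim HJ+J\sqrt{Y/\kappa}$.

**Step 3: Settled visits.** On $\mathcal E$, a settled visit has $b_h=(\hat P-\mathbb P_h(z_h))V^k_{h+1}$. Write $V^k=V^\star+(V^k-V^\star)$. Bound the first part by (5), using $\sigma(V^\star)\le\sigma(V^k)+\sigma(V^k-V^\star)$. Bound the second part by (2). This gives
$$|b_h|\lesssim\frac{\sigma_h}{\sqrt\kappa}+\sqrt{\frac W\kappa}\;\sigma_{\mathbb P_h(z_h)}(V^k_{h+1}-V^\star_{h+1})+\frac{HW}\kappa.$$
The block has at most $H\kappa$ visits. Its settled visits with $h<\tau$ therefore contribute $\lesssim\sqrt{HY}+\sqrt{HWZ}+H^2W$.

**Step 4: Summation.** The event $\mathcal E^c$ contributes at most 1 to $\mathcal G$. Taking expectations in Steps 2 and 3, and using Jensen's inequality and (11), we obtain
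$$\mathcal G+\mathcal R\lesssim\sqrt{H^3\kappa}+HJ+H^2W+\sqrt{H^2W(\mathcal G+\mathcal R)}.$$
Since $H^2W\le HJ$, it follows that $\mathcal R\lesssim\sqrt{H^3\kappa}+HJ$. There are at most $\iota$ blocks, each with $\kappa\le K$. This proves Theorem 1. ∎

### B.5 Proofs of Theorem 2 and Corollary 3

We use a standard fact. If two laws have affinity $\alpha=\sum\sqrt{PQ}$, then their $n$-fold products have total variation distance at most $\sqrt{1-\alpha^{2n}}$.

**Proof of Theorem 2(1).** Let $w=\min\{W,\lfloor\sqrt{K/(SA)}\rfloor\}$ and $\phi=\pi/(w+2)$. Take
$$\nu_1(x)\propto\sin^2((x+1)\phi)\quad\text{on }\{0,\dots,w\},\qquad W_h=0\quad\text{for }h\ge2.$$
The identity $\sin(x\phi)+\sin((x+2)\phi)=2\cos\phi\,\sin((x+1)\phi)$ shows that $\nu_1$ and $\nu_1\oplus1$ have affinity $\cos\phi$. Let $x_0$ be a mode of $\nu_1$, so that $\nu_1(x_0)\ge1/(w+1)$.

For $s\le w+2$, set $f(s,a)=s$. The reward is 1 in states $x_0+2,\dots,w+2$ and 0 elsewhere. The initial state is uniform on the states $s>w+2$, of which there are at least $S/2$. Each such state has an independent, uniformly random action $a_s$, and
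$$f(s,a)=1+\mathbf 1\{a=a_s\}.$$
Dropping the indicator gives a common $\hat f$ within distance 1 of all these drifts. A first action other than $a_s$ costs $(H-1)\nu_1(x_0)\ge H/(4w)$.

Put $n=\lfloor w^2/160\rfloor$ and $m=\lfloor2A(n+1)/3\rfloor$. Then $m\le Aw^2\le K/S$ and $m-n\ge A(n+1)/6\ge Aw^2/960$.

Fix an initial state $s$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $1/2$, at least $m$ episodes start at $s$. Condition on such a sequence of initial states, and on $a_{s'}$ for all $s'\ne s$.

Let $E_a$ be the event that $a$ is the first action in at most $n$ of the first $m$ episodes from $s$. At most $2A/3$ of these events can fail at once. Hence, in the null system where $f(s,\cdot)\equiv1$, their average probability is at least $1/3$.

Among the outcomes of $(s,a)$, only the first $n$ affect $E_a$. Passing from the null system to $a_s=a$ therefore changes the probability of $E_a$ by at most
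$$\sqrt{1-\cos^{2n}\phi}\le\phi\sqrt n\le1/4.$$
So $E_{a_s}$ has conditional probability at least $1/12$, and it forces at least $m-n$ wrong actions. Summing over $s$, the expected regret is at least
$$\frac S2\cdot\frac1{24}\cdot\frac{Aw^2}{960}\cdot\frac H{4w}=\Omega(HSAw).$$
Finally, $w\ge\frac12\min\{W,\sqrt{K/(SA)}\}$. ∎

**Proof of Theorem 2(2).** Let $p=1/(4H)$ and $\gamma=\frac14\sqrt{H/K}$. For uniformly random $\theta\in\{\pm1\}^H$, set
$$\nu_h(0)=1-2p,\qquad\nu_h(1)=p(1+\theta_h\gamma),\qquad\nu_h(2)=p(1-\theta_h\gamma).$$
Call the states $1,3,4,5$ *live*. They have reward 1, and all other states have reward 0. Episodes start at state 1. At live states, $f(s,1)=1$ and $f(s,a)=4$ for $a\ge2$. At all other states, $f=7$. Thus action 1 leaves the live states exactly when $W_h=1$, the other actions do so exactly when $W_h=2$, and there is no return.

Every policy stays live throughout an episode with probability at least $1/2$. For $h\le H/2$, a live state therefore has $V^\star_{h+1}\ge H/4$. Taking a riskier action at step $h$ then has gap at least $2p\gamma H/4=\gamma/8$.

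Flipping $\theta_h$ changes $\nu_h$ to a law with affinity at least $1-2p\gamma^2$. The law of the whole interaction thus changes by at most $\sqrt{4Kp\gamma^2}=1/4$ in total variation. Fix an episode. Under the two signs, the probabilities of being live at step $h$ and taking a riskier action sum to at least $1/2-1/4$.

Expected regret is the expected sum of gaps. It is therefore at least $K\lfloor H/2\rfloor\gamma/64=\Omega(\sqrt{H^3K})$. ∎

**Proof of Corollary 3.** Theorems 1 and 2 give everything except the upper bound for known $f$. In that case the disturbances are observed. Start the blocks at $\kappa=2$ and treat every cell as settled, with $\hat P=\hat\nu_h\oplus f(z)$ built from the first $\kappa/2$ disturbances at step $h$. Step 2 of Appendix B.4 is then unnecessary, and the remaining steps give regret $\lesssim\sqrt{H^3K}+H^2W$. The first term dominates because $K\ge HW^2$. ∎
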